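# Regression-Based PPO-Clip Approaches Global Optimality Exactly on Coxeter Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to combine policy optimization with function approximation is to compute an improved target policy and then fit it by regression. Huang et al. put PPO-Clip in this form: entropic mirror descent on a hinge loss produces the target, and least squares fits its logits. Clipping makes the target nonlinear in the advantage, so the fit can be inexact even when every Q-function is realizable. We determine for which action features this prevents convergence.

Consider log-linear policies with action features in convex position, and split a fixed total step into $K\ge2$ inner steps. The worst-case limiting suboptimality is zero if the features form a simplex. It is $\Theta(1/K)$ if they form any other orbit of a finite reflection group, up to an affine map, and $\Theta(1)$ in all remaining cases. The upper bounds hold for the last iterate in episodic MDPs. The lower bounds hold in bandits with exact advantages, from every initial policy. We also show that almost every shared feature map of dimension at least two and below the tabular dimension fails, and that the method can converge to the worst action.

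## 1 Introduction

Proximal policy optimization with a clipped objective (PPO-Clip) is a standard algorithm in reinforcement learning [3]. It takes several optimization steps per policy update, and it stops pushing on an action once that action's probability ratio has moved far enough. Huang et al. [1, 2] expressed its objective as a hinge loss and proposed a two-step implementation. The entropic mirror descent algorithm (EMDA) [4] first computes a target policy. Least squares over uniformly sampled actions then returns the target to the policy class.

Without clipping, such schemes are well understood. The target moves the logits by a multiple of the advantage, so realizability of the Q-function makes the regression exact. One recovers natural policy gradient (NPG) and its global guarantees [5, 6, 7]. With clipping, each action receives its own multiple of its advantage. The analysis of [1] treats this target as a member of the linearized network class when it bounds the policy improvement error, but that property does not follow from realizability of Q. Recent analyses of clipping optimize the surrogate directly over the policy class [8, 9, 10], so they do not involve this regression. We therefore ask: *For which features does regression of the clipped target still lead to an optimal policy?*

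We answer this question for all finite action sets in convex position. There are two difficulties. (i) *The regression error does not vanish.* It remains of constant size near the optimal policy, so bounds in terms of approximation error cannot separate success from failure. (ii) *The target is not monotone in the advantage.* A discrete EMDA step can overshoot the clipping threshold, and a worse action can then receive a larger target than a better one.

Our analysis rests on two ideas:

- We compare two nearly tied actions joined by an edge of the feature polytope. Clipping of the other actions biases this comparison unless every chord parallel to the edge is balanced. Balance means that a reflection along the edge preserves the action set.
- Although the target is not monotone, the amount removed by clipping is exactly monotone. This lets us treat the discrete algorithm uniformly in $K$.

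**Our Contributions.**

- We prove a trichotomy with matching bounds. The worst-case limiting gap is $0$, $\Theta(1/K)$ or $\Theta(1)$, according to whether the features form a simplex, another reflection-group orbit, or neither.
- We classify common structured action spaces. The gap vanishes as $K\to\infty$ for multi-discrete actions, fixed-size subsets and position-weighted rankings. It does not vanish for assignments or spanning trees.
- We show that failure is generic when parameters are shared across states. We also give a class one dimension short of tabular for which the method converges to the worst action.

## 2 Preliminaries

**Markov Decision Processes.** We consider finite episodic MDPs. The states are arranged in at most $H$ layers, and each transition moves to the next layer or ends the episode. The action set $\mathcal A$ has $N\ge2$ elements. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions, and assume $0\le Q^\pi\le R$. Set
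$$\operatorname{gap}(\pi)=\max_s\,\big(V^*(s)-V^\pi(s)\big).$$
A *bandit* has one state and $H=1$. It has the same advantages as a one-state discounted MDP, so our lower bounds also apply in the discounted setting of [1].

**PPO-Clip.** Fix a state with current policy $\pi$ and advantage $A$, and let $\epsilon\in(0,1)$ be the clipping range. By [1], maximizing the clipped surrogate over $\tilde\pi$ is equivalent to minimizing
$$\sum_a\pi(a)|A(a)|\max\Big\{0,\ \epsilon-\operatorname{sign}(A(a))\Big(\frac{\tilde\pi(a)}{\pi(a)}-1\Big)\Big\}.\tag{1}$$

**Function Class.** We identify actions with distinct feature vectors, so $\mathcal A\subset\mathbb R^d$. Let $\mathcal F$ be the space of affine functions on $\mathcal A$. At each state, the policy is the softmax of a member of $\mathcal F$. This models an arbitrarily expressive state encoder followed by a linear action head. Theorem 2 treats parameters shared across states.

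**Assumption 1 (Q-Value Function Class).** $Q^\pi(s,\cdot)\in\mathcal F$ for every policy $\pi$ and state $s$.

**Assumption 2 (Convex Position).** Every action is a vertex of $\operatorname{conv}\mathcal A$.

Assumption 2 says that each action is uniquely optimal for some realizable reward. It holds whenever the features have equal norms or have entries in $\{0,1\}$.

An affine change of coordinates leaves $\mathcal F$ unchanged. After restricting to the affine hull, we therefore normalize
$$\sum_{a\in\mathcal A}a=0,\qquad \sum_{a\in\mathcal A}aa^\top=I_d.\tag{2}$$

**Notations.** Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal A}$ onto $\mathcal F$, which is least squares under the uniform action distribution. We write $\mathbf 1_a$ for the indicator of $a$, and $x^\pm=\max\{\pm x,0\}$. An *edge* is an edge of $\operatorname{conv}\mathcal A$. We call $\mathcal A$ a *simplex* if it is affinely independent, which is the tabular case $\Pi=I$.

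## 3 Reinterpreting the Regression Step via Reflections

### 3.1 Connecting Least Squares and Reflection Groups

By (2), every $g\in\mathbb R^{\mathcal A}$ satisfies
$$\Pi g(a)-\Pi g(b)=\sum_c h_{ab}(c)\,g(c),\qquad h_{ab}(c):=\langle a-b,c\rangle.\tag{3}$$
Here $h_{ab}=\Pi(\mathbf 1_a-\mathbf 1_b)$. In particular, $\sum_c h_{ab}(c)=0$ and $\|h_{ab}\|_2=\|a-b\|\le\sqrt2$.

Fix an edge $[a,b]$, and let $\sigma_{ab}$ be the orthogonal reflection in the hyperplane $(a-b)^\perp$. A *chord* is a nonempty intersection of $\mathcal A$ with a line parallel to the edge. By Assumption 2, it has one or two points. The *imbalance* of a chord $\Lambda$ is
$$m(\Lambda)=\sum_{c\in\Lambda}h_{ab}(c),$$
and $\Lambda$ is *balanced* if $m(\Lambda)=0$.

**Definition 1.** The set $\mathcal A$ is a *Coxeter orbit* if it is affinely isomorphic to an orbit of a finite group generated by orthogonal reflections.

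**Lemma 1 (Reflection Criterion).** *Under Assumption 2, the following are equivalent.*

*(a) $\mathcal A$ is a Coxeter orbit.*

*(b) $\sigma_{ab}\mathcal A=\mathcal A$ for every edge $[a,b]$.*

*(c) For every edge, every chord is balanced.*

*(d) For every $q\in\mathcal F$ and every nondecreasing $\psi:\mathbb R\to\mathbb R$, each maximizer of $q$ also maximizes $\Pi(\psi\circ q)$.*

The equivalence of (a) and (b) is classical. Condition (d) explains the connection to PPO-Clip: clipping acts approximately as a nondecreasing distortion of the advantage, and the regression must preserve the best action despite that distortion.

### 3.2 Structured Action Spaces

**Proposition 1.** *The following are Coxeter orbits:*

- *multi-discrete actions, with each component encoded one-hot;*
- *the $k$-subsets of $n$ items, encoded by indicator vectors;*
- *rankings, encoded by permuting a fixed vector of position weights.*

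*The $n\times n$ permutation matrices are not a Coxeter orbit for $n\ge3$. Neither are the edge-indicator vectors of the spanning trees of the complete graph on $n\ge4$ vertices.*

## 4 Regression-Based PPO-Clip

### 4.1 EMDA-Based Policy Search

We write the EMDA subroutine of [1] for the loss (1) in terms of logit increments. Start from $g^{(0)}=0$. For $k=0,\dots,K-1$, set
$$\begin{aligned}
\lambda^{(k)}&=\log\sum_a\pi(a)e^{g^{(k)}(a)},\qquad \rho^{(k)}(a)=e^{g^{(k)}(a)-\lambda^{(k)}},\\
g^{(k+1)}(a)&=g^{(k)}(a)+\eta A(a)\,\mathbf 1\big\{\operatorname{sign}(A(a))(\rho^{(k)}(a)-1)<\epsilon\big\}.
\end{aligned}\tag{4}$$
An action is *active* at step $k$ if its indicator equals one. The output is $g=g^{(K)}$, and the target policy is proportional to $\pi e^g$.

**Algorithm 1 (Regression-Based PPO-Clip).** For $t=0,1,\dots$ and each state $s$:

1. Compute the exact advantage $A=A^{\pi_t}(s,\cdot)$.
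2. Run (4) with $\pi=\pi_t(\cdot|s)$ to obtain $g_t$.
3. Fit the target logits by least squares, which gives $\pi_{t+1}(\cdot|s)\propto\pi_t(\cdot|s)\exp(\Pi g_t)$.

This is the scheme of [1] with the objective of its Corollary 1, an unconstrained linear class, and no sampling error. The temperature used in [1] only rescales the parameters of such a class.

### 4.2 The Clipped Target

Let $n(a)$ be the number of steps at which $a$ is active, so that $g(a)=\eta\,n(a)A(a)$. Define
$$\beta=K\eta,\qquad u=\log(1+\epsilon),\qquad \ell=-\log(1-\epsilon),\qquad L=\min\{\beta,u/R\}.$$
The *clipping correction* is $p=g-\beta A$. For $K\ge2$, put $D=\ell/((K-1)\eta)$ and $D_0=\ell/\beta$, so that $D_0\le D\le2D_0$.

**Proposition 2 (Shape of the EMDA Target).** *Fix a state and let $K\ge2$.*

*(i) Every action satisfies $L\le\eta\,n(a)\le\beta$.*

*(ii) If $A(a)\ge A(b)$, then $p(a)\le p(b)$ and $g(a)\ge g(b)-\eta R$.*

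*(iii) Let $e=\max_aA(a)$ and $\Delta=e-A$, and suppose $2\beta e<u$. If $\Delta(a)<D-2e$, then $p(a)=0$. If $\Delta(a)\ge D+3e$, then*
$$p(a)\ge\max\Big\{\eta D,\ \frac\beta2\big(\Delta(a)-D-3e\big)\Big\}.$$

In a bandit, $e$ is the gap of the policy and $\Delta(a)$ is the gap of action $a$. Part (iii) says that, near optimality, clipping affects the actions whose gap exceeds $D$.

## 5 Main Results

### 5.1 Convergence Guarantee and Matching Lower Bounds

**Theorem 1 (Trichotomy).** *Fix $\epsilon\in(0,1)$, $\beta>0$ and an action set satisfying Assumption 2. Run Algorithm 1 with $K\ge2$ and $\eta=\beta/K$. There are constants $c_0,R_0>0$ depending only on $(\mathcal A,\beta,\epsilon)$, and a constant $C$ depending also on $(H,R)$, for which the following hold.*

*(i) If $\mathcal A$ is a simplex, then $\operatorname{gap}(\pi_T)\le C/T$.*

*(ii) If $\mathcal A$ is a Coxeter orbit but not a simplex, then*
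$$\operatorname{gap}(\pi_T)\le C\Big(\frac1T+\frac1K\Big).$$
*Moreover, for each $K$ there is a bandit on which*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\operatorname{gap}(\pi_t)\ge\frac{c_0}K.$$

*(iii) If $\mathcal A$ is not a Coxeter orbit, then for each $K$ there is a bandit on which*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\operatorname{gap}(\pi_t)\ge c_0.$$
*A single bandit serves for all sufficiently large $K$.*

*The upper bounds hold for all $T\ge1$ and every MDP satisfying Assumption 1, starting from the uniform policy. The lower bounds use rewards in $\mathcal F$ with values in $[0,R_0]$, and hold for every initial policy in the class.*

The constant $C$ does not depend on the number of states, but the value given by our proof is exponential in $NH$. For bandits, Remark C.1 gives an explicit and much smaller bound on the limiting gap.

We next let states share parameters. Consider a contextual bandit ($H=1$) with a finite state set $\mathcal S$, a full-support state distribution $\nu$, and features $\phi(s,a)\in\mathbb R^d$. The class consists of the functions $f_0(s)+\langle w,\phi(s,a)\rangle$ with $f_0$ arbitrary. Step 3 becomes a single regression, with states weighted by $\nu$ and actions weighted uniformly. Assumption 2 is not needed here.

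**Theorem 2 (Generic Failure with Shared Parameters).** *Suppose $2\le d<|\mathcal S|(N-1)$. For Lebesgue-almost every $\phi$ and all $\beta,\epsilon$, there are $c_0,R_0>0$ with the following property. For each $K\ge2$, some realizable reward with values in $[0,R_0]$ gives*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\operatorname{gap}(\pi_t)\ge c_0$$
*from every initial policy in the class.*

These lower bounds concern averages, so they rule out last-iterate convergence. The next result shows that selecting the best iterate can fail as well.

**Proposition 3 (Convergence to the Worst Action).** *Fix $\eta>0$, $K\ge2$ and $\epsilon,\kappa\in(0,1)$. There is a bandit satisfying Assumptions 1 and 2, with $d=N-2$, on which Algorithm 1 converges from the uniform policy to the unique worst action. Every iterate has value at most $\kappa V^*$.*

### 5.2 Proof Sketch

The upper bounds rest on a quantitative form of Lemma 1(d). Let $\omega\in(0,1]$ be the minimum of $\|a-b\|^2/2$ over all edges.

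**Lemma 2 (Preservation of the Lead).** *Suppose Lemma 1(b) holds. Let $a^*$ maximize $q\in\mathcal F$, and let $\xi\ge0$. Suppose that $q(a)\ge q(b)$ implies $g(a)\ge g(b)-\xi$. Then, for every action $b$,*
$$\Pi g(a^*)-\Pi g(b)\ge\omega\big(g(a^*)-g(b)\big)-N^{3/2}\xi.$$

The lower bounds use the following counting argument.

**Lemma 3 (Repulsion).** *Let $\kappa,B>0$, and let the real sequence $(x_t)$ satisfy $x_{t+1}-x_t\le B$ for all $t$. Suppose that every $t$ in a set $G$ has $x_t>0$ and $x_{t+1}-x_t\le-\kappa$. Then the complement of $G$ has lower density at least $\kappa/(\kappa+B)$.*

**Proof Sketch of Theorem 1.** On a Coxeter orbit, Proposition 2(ii) lets us apply Lemma 2 with $q=Q^*(s,\cdot)$. The error $\xi$ is $O(1/K)$ plus a multiple of the error at the next layer. We then eliminate actions from worst to best, and treat layers from last to first.

For the lower bounds, choose rewards under which the endpoints $a,b$ of an edge are nearly tied and $a$ is optimal. Let $x_t=\log(\pi_t(a)/\pi_t(b))$. If there are unbalanced chords, we scale the rewards so that exactly one of them is clipped near optimality. This decreases $x_t$ by a constant whenever $\pi_t$ is nearly optimal. If all chords are balanced, we place the two points of one chord on opposite sides of $D$, which decreases $x_t$ by $\Omega(1/K)$. Lemma 3 concludes both cases. Complete proofs are in Appendices A–D.

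## 6 Discussions

**Active clipping can change the limit.** If $\beta R\le u$, Proposition 2(i) gives $g=\beta A\in\mathcal F$. Algorithm 1 is then exact NPG for every feature set. With fixed $K$ and exact advantages, the schedule $\eta=T^{-1/2}$ of [1] enters this regime once $T\ge(KR/u)^2$. Our results therefore do not contradict the asymptotic rate stated there. They show that when clipping remains active, it can affect the limiting performance as well as the constant in the rate.

**Expressiveness does not determine the outcome.** For rankings of $n\ge3$ items, the position-weight class is contained in the permutation-matrix class, which is contained in the tabular class. With distinct position weights, these three classes fall under cases (ii), (iii) and (i), respectively. Each is judged here on the rewards it can represent.

**A common stopping time removes the bias.** In the setting of Theorem 1, suppose EMDA stops for all actions at a state as soon as one of them is inactive. Then $g$ equals $A$ times a scalar in $[L,\beta]$, so $\Pi g=g$. The proof of Theorem 1(i) applies unchanged and gives a gap of $O(1/T)$ for every action set.

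## 7 Concluding Remarks

For action features in convex position, refining the inner steps of regression-based PPO-Clip drives the worst-case limiting gap to zero exactly on Coxeter orbits. With finitely many inner steps $K\ge2$, only the tabular class attains the optimum for all realizable rewards. Our positive results cover episodic MDPs with state-wise regression under uniform action weights. We have not proved them for discounted MDPs with cycles, and we leave the classification for nonuniform regression weights open.

## References

[1] N.-C. Huang, P.-C. Hsieh, K.-H. Ho, H.-Y. Yao, K.-C. Hu, L.-C. Ouyang, I-C. Wu. Neural PPO-Clip attains global optimality: A hinge loss perspective. arXiv:2110.13799.

[2] N.-C. Huang, P.-C. Hsieh, K.-H. Ho, I-C. Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. AAAI, 2024.

[3] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347.

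[4] A. Beck, M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 2003.

[5] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[6] B. Liu, Q. Cai, Z. Yang, Z. Wang. Neural trust region/proximal policy optimization attains globally optimal policy. NeurIPS, 2019.

[7] R. Yuan, S. Du, R. Gower, A. Lazaric, L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. ICLR, 2023.

[8] A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

[9] L. Doering et al. Towards convergence of PPO: An approximate ascent approach. arXiv:2602.03386.

[10] J. Su, M. Liu, Y. Zhang, C. Wu. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273.

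[11] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS, 2023.

[12] X. Li, Y. Zhang, N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.

[13] K.-C. Li, N. Duan. Regression analysis under link violation. *Annals of Statistics*, 1989.

[14] M. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 1986.

[15] C. K. Chow. On the characterization of threshold functions. Symposium on Switching Circuit Theory and Logical Design, 1961.

[16] M. Eaton, M. Perlman. Reflection groups, generalized Schur functions, and the geometry of majorization. *Annals of Probability*, 1977.

[17] J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

[18] G. Ziegler. *Lectures on Polytopes*. Springer, 1995.

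# Appendix

## A Proof of Proposition 2

**(i)** Since $\min A\le0\le\max A$, every $g^{(k)}(a)$ lies in $[k\eta\min A,\ k\eta\max A]$, and so does $\lambda^{(k)}$. Hence $|\log\rho^{(k)}(a)|\le k\eta R$. As $u<\ell$, every action is active whenever $k\eta R<u$. This gives $n(a)\ge\min\{K,u/(\eta R)\}$, and $n(a)\le K$ is immediate.

**(ii)** If $A(a)\ge0\ge A(b)$, then $p(a)\le0\le p(b)$ and $g(a)\ge0\ge g(b)$.

Otherwise the two advantages have the same strict sign. Rename the actions $f,f'$ so that $|A(f)|\ge|A(f')|$. At step $k$, each of them is active exactly when its value of $|g^{(k)}|$ is below a common threshold. That threshold is $u+\lambda^{(k)}$ for positive advantages and $\ell-\lambda^{(k)}$ for negative ones.

If both have been active equally often before step $k$, then $|g^{(k)}(f)|\ge|g^{(k)}(f')|$, so activity of $f$ implies activity of $f'$. By induction, $n(f)\le n(f')$. Since $p=-\eta(K-n)A$, we obtain $|p(f)|\ge|p(f')|$. For either sign, this says $p(a)\le p(b)$.

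Now consider $|g^{(k)}(f')|-|g^{(k)}(f)|$. When it is positive, activity of $f'$ implies activity of $f$, so it cannot increase. When it is nonpositive, its next value is at most $\eta R$. It therefore never exceeds $\eta R$. For either sign, this says $g(a)\ge g(b)-\eta R$.

**(iii)** We have $g^{(k)}\le\beta e$, so $\lambda^{(k)}\le\beta e$. By Jensen's inequality and $\langle\pi,A\rangle=0$,
$$\lambda^{(k)}\ge\langle\pi,g^{(k)}\rangle\ge-\beta\langle\pi,A^-\rangle=-\beta\langle\pi,A^+\rangle\ge-\beta e.$$
Thus $\log\rho^{(k)}\le2\beta e<u$, and actions with $A\ge0$ are always active.

Suppose $A(a)<0$ and $\Delta(a)<D-2e$. Using $(K-1)\eta\ge\beta/2$, for every $k\le K-1$ we have
$$|g^{(k)}(a)|\le(K-1)\eta\Delta(a)<\ell-\beta e\le\ell-\lambda^{(k)}.$$
So $a$ is always active and $p(a)=0$.

Suppose instead that $\Delta(a)\ge D+3e$. Then $A(a)<0$ and $|A(a)|=\Delta(a)-e\ge D$. At the last active step of $a$, we have $(n(a)-1)\eta|A(a)|<\ell+\beta e$. Therefore
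$$p(a)=(K-n(a))\eta|A(a)|>(K-1)\eta\big(|A(a)|-D\big)-\beta e\ge\frac\beta2\big(\Delta(a)-D-3e\big)\ge0.$$
In particular $n(a)\le K-1$, which also gives $p(a)\ge\eta D$. ∎

## B Proof of the Supporting Lemmas

We use two standard facts.

- The edge graph of a polytope is connected, and a vertex that does not maximize a linear function has a neighbor with a larger value [18, Chapter 3].
- A closed chamber of a finite reflection group meets each orbit exactly once [17, §1.12].

A *depth function* for an edge $[a,b]$ is a nonnegative $z\in\mathcal F$ that vanishes exactly on $\{a,b\}$ and takes different values on different chords. It is constant on each chord, because it is affine and $z(a)=z(b)$.

Such a function exists. The vectors $w$ maximized over $\mathcal A$ exactly at $\{a,b\}$ form a nonempty relatively open subset of $(a-b)^\perp$. Equality of $\langle w,\cdot\rangle$ on two given chords defines a proper subspace of $(a-b)^\perp$. Choose $w$ outside these finitely many subspaces and set $z(c)=\langle w,a-c\rangle$.

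### B.1 Proof of Lemma 2

Consider an edge $[a,b]$ with $q(a)\ge q(b)$, and write $h=h_{ab}$ and $\sigma=\sigma_{ab}$. The reflection preserves each chord and satisfies $h\circ\sigma=-h$. It therefore swaps $a$ and $b$, and $h(a)=\|a-b\|^2/2\ge\omega$. By (3),
$$\Pi g(a)-\Pi g(b)=\sum_{c:\,h(c)>0}h(c)\big(g(c)-g(\sigma c)\big).$$
If $h(c)>0$, then $c-\sigma c$ is a positive multiple of $a-b$. Thus $q(c)\ge q(\sigma c)$, and $g(c)-g(\sigma c)+\xi\ge0$. Add and subtract $\xi$ in each term, and keep only $c=a$ among the resulting nonnegative terms. Since $\sum_ch(c)^+=\|h\|_1/2\le\sqrt N$,
$$\Pi g(a)-\Pi g(b)\ge\omega\big(g(a)-g(b)\big)-\sqrt N\,\xi.$$
From any action, we can follow improving edges to the optimal face and then edges of that face to $a^*$. This gives a path of fewer than $N$ edges along which $q$ does not decrease. Summing along the path proves the lemma. ∎

### B.2 Proof of Lemma 1

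**(b) ⇔ (c).** On any line parallel to $a-b$, the function $\langle a-b,\cdot\rangle$ is a coordinate, and $\sigma_{ab}$ negates it. A set of one or two real numbers is invariant under negation exactly when its sum is zero.

**(b) ⇒ (a).** The reflections $\sigma_{ab}$ generate a group of linear maps that permute the finite spanning set $\mathcal A$, so the group is finite. Each $\sigma_{ab}$ swaps $a$ and $b$. Since the edge graph is connected, the action is transitive.

**(a) ⇒ (b).** Transport the generating reflections to the coordinates (2). They become affine maps that permute $\mathcal A$. By (2), they fix the origin and are orthogonal. Each differs from the identity by a map of rank at most one, so it is a reflection or the identity. Hence $\mathcal A$ is itself an orbit of a finite reflection group $W$.

Suppose $\sigma_{ab}\notin W$ for some edge. Then we can choose $w\perp a-b$ that is maximized exactly at $\{a,b\}$ and lies on no reflecting hyperplane of $W$. For a reflection $\sigma\in W$ with normal $v$, the inequality $\langle w,a\rangle\ge\langle w,\sigma a\rangle$ says that $\langle w,v\rangle\langle a,v\rangle\ge0$. So $a$ lies in the closed chamber of $w$. The same holds for $b$, which is a contradiction.

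**(b) ⇒ (d).** Apply Lemma 2 with $g=\psi\circ q$ and $\xi=0$.

**(d) ⇒ (c).** Let $z$ be a depth function for $[a,b]$. Take $q=-z$ and $g=\mathbf 1\{z\le z_0\}$. Both $a$ and $b$ maximize $q$, so $\Pi g(a)=\Pi g(b)$. By (3), the imbalances of the chords with $z\le z_0$ sum to zero. Varying $z_0$ shows that every chord is balanced. ∎

### B.3 Proof of Lemma 3

The sequence $\max\{x_t,-\kappa\}$ is bounded below. It decreases by at least $\kappa$ at times in $G$ and increases by at most $B$ at other times. If $G_T$ of the first $T$ times belong to $G$, then $\kappa G_T\le B(T-G_T)+O(1)$. Rearranging gives the claim. ∎

## C Proof of Theorem 1

### C.1 Upper Bounds

Let $\chi=0$ if $\mathcal A$ is a simplex and $\chi=1$ otherwise. Call a nonnegative sequence $(y_t)$ *small* if
$$\sum_{t<T}y_t+Ty_T\le C'(1+\chi T/K)\qquad\text{for all }T\ge1,$$
where $C'$ depends only on $(\mathcal A,\beta,\epsilon,H,R)$. We show by backward induction on the layer that $V^*(s)-V^{\pi_t}(s)$ is small for every $s$. This implies both upper bounds.

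Fix $s$ and omit it from the notation. Let $q=Q^*(s,\cdot)$, let $a^*$ maximize $q$, and put
$$\Delta=q(a^*)-q,\qquad e_t=\langle\pi_t,\Delta\rangle,\qquad \delta_t=\max_a\big(q(a)-Q^{\pi_t}(s,a)\big).$$
The sequence $\delta_t$ is zero in the last layer. In other layers, it is at most a sum of $N$ averages of next-layer value gaps, with weights independent of $t$. It is therefore small by induction. Since $0\le q-Q^{\pi_t}\le\delta_t$, we have
$$V^*(s)-V^{\pi_t}(s)\le e_t+\delta_t,\qquad \big|A_t(a)-(e_t-\Delta(a))\big|\le\delta_t.\tag{5}$$

**One update.** For an action $b$, let
$$Y_t(b)=\sum_{c:\,\Delta(c)>\Delta(b)}\pi_t(c)\Delta(c).$$
Proposition 2(i) gives $LA_t-\beta A_t^-\le g_t\le LA_t+\beta A_t^+$. We also have $A_t(a^*)-A_t(b)\ge\Delta(b)-\delta_t$. By (5), $A_t(a^*)^-\le\delta_t$ and $A_t(b)^+\le\delta_t+Y_t(b)$. Consequently,
$$g_t(a^*)-g_t(b)\ge L\Delta(b)-3\beta\delta_t-\beta Y_t(b).\tag{6}$$

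Next, suppose $q(a)\ge q(c)$. If $A_t(a)\ge A_t(c)$, Proposition 2(ii) gives $g_t(a)\ge g_t(c)-\eta R$. Otherwise it gives $p_t(c)\le p_t(a)$, and hence
$$g_t(c)-g_t(a)\le\beta\big(A_t(c)-A_t(a)\big)\le\beta\delta_t.$$
So Lemma 2 applies with $\xi=\eta R+\beta\delta_t$. For a simplex we use $\Pi=I$ instead. In both cases, (6) shows that $x_t(b)=\log(\pi_t(a^*)/\pi_t(b))$ satisfies
$$x_{t+1}(b)-x_t(b)\ge\omega L\Delta(b)-E_t(b),\tag{7}$$
where
$$E_t(b)=(3+N^{3/2})\beta\delta_t+\chi N^{3/2}\eta R+\beta Y_t(b).$$

**Summation.** Let $Z=\sum_{t<T}E_t(b)$. Since $x_0(b)=0$, inequality (7) gives
$$\pi_t(b)\le\min\{1,\exp(Z-\omega L\Delta(b)t)\}\qquad(t\le T).$$
Comparing the sum with an integral, and using $y\min\{1,\exp(Z-y)\}\le Z+1$ for $y\ge0$, we obtain
$$\sum_{t<T}\pi_t(b)\Delta(b)\le R+\frac{Z+1}{\omega L},\qquad T\pi_T(b)\Delta(b)\le\frac{Z+1}{\omega L}.$$
Since $\eta=\beta/K$, the sequence $\pi_t(b)\Delta(b)$ is small whenever $Y_t(b)$ is small. For a worst action, $Y_t(b)=0$. Induction in decreasing order of $\Delta$ shows that $e_t$ is small, and (5) completes the induction on layers. ∎

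**Remark C.1.** In a bandit, $\delta_t=0$. Applying (7) from the worst action upward shows that $\pi_t(b)\to0$ whenever $\omega L\Delta(b)>N^{3/2}\eta R$. Hence
$$\limsup_{T\to\infty}\operatorname{gap}(\pi_T)\le\frac{N^{3/2}\beta R}{\omega LK}.$$

### C.2 The Rewards Used in the Lower Bounds

Fix an edge $[a,b]$ and a depth function $z$, and write $h=h_{ab}$. Let $z_{\min}$ be the least positive value of $z$. Choose
$$\mu\in[D_0/2,\,2D_0],\qquad 0<\delta\le\min\{D_0z_{\min}/8,\ u/(2\beta)\},\tag{8}$$
and define
$$\Delta(c)=\mu z(c)+\delta\big(h(a)-h(c)\big),\qquad r=\max\Delta-\Delta\in\mathcal F.$$
We have $|h(a)-h(c)|\le\|a-b\|\|a-c\|\le2$. Thus $a$ is uniquely optimal, and the least positive action gap is $\Delta(b)=\delta\|a-b\|^2\le2\delta$. The rewards are bounded by a constant $R_0$ independent of $K$.

Write $e_t=\operatorname{gap}(\pi_t)$ and $x_t=\log(\pi_t(a)/\pi_t(b))$. If $e_t<\Delta(b)/2$, then $\pi_t(a)>1/2$, so $x_t>0$. In that case also $e_t<\delta$ and $2\beta e_t<u$, so Proposition 2(iii) applies.

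Since $\Pi A_t=A_t$, equation (3) gives
$$x_{t+1}-x_t=\beta\Delta(b)+\sum_\Lambda\sum_{c\in\Lambda}h(c)p_t(c).\tag{9}$$
On a two-point chord, the point with larger $h$ has larger reward. By Proposition 2(ii), its value of $p_t$ is no larger than the other point's. Writing $\bar p_t(\Lambda)$ for the mean of $p_t$ on $\Lambda$, we therefore have, for every chord and every $t$,
$$\sum_{c\in\Lambda}h(c)p_t(c)\le m(\Lambda)\,\bar p_t(\Lambda).\tag{10}$$
In particular, balanced chords never contribute positively to (9).

### C.3 Lower Bound in Case (iii)

By Lemma 1, some edge has an unbalanced chord. The imbalances sum to zero, so it has at least two. Let $\Lambda^*$ be the unbalanced chord of greatest depth. Exchanging $a$ and $b$ if necessary, assume $m^*=-m(\Lambda^*)>0$. Rescale $z$ so that, for some $\zeta\in(0,1/2]$, we have $z=1+2\zeta$ on $\Lambda^*$ and $z\le1-2\zeta$ on every other unbalanced chord.

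Take $\mu=D_0$ if $K\ge1+2/\zeta$, and $\mu=D$ otherwise. In both cases $D_0\le\mu\le D$ and $D-\mu\le\zeta D_0/2$. Choose $\delta$ independently of $K$ so that (8) holds, $\delta\le\zeta D_0/10$, and $2\beta\delta\le m^*\zeta\ell/4$.

Let $G=\{t:e_t<\Delta(b)/2\}$, and take $t\in G$. On an unbalanced chord other than $\Lambda^*$,
$$\Delta\le D-2\zeta D_0+2\delta<D-2e_t,$$
so $p_t=0$ there. On $\Lambda^*$,
$$\Delta-D-3e_t\ge2\zeta D_0-\zeta D_0/2-5\delta\ge\zeta D_0,$$
so $p_t\ge\zeta\ell/2$ there. By (9) and (10),
$$x_{t+1}-x_t\le2\beta\delta-m^*\zeta\ell/2\le-m^*\zeta\ell/4.$$
At all times, $x_{t+1}-x_t\le\|h\|_1\|g_t\|_\infty\le\sqrt{2N}\beta R_0$.

By Lemma 3, $e_t\ge\Delta(b)/2$ on a set of times of positive lower density. Neither $\Delta(b)$ nor the density bound depends on $K$. The bandit is the same for all $K\ge1+2/\zeta$. ∎

### C.4 Lower Bound in Case (ii)

Some edge has a two-point chord other than the edge itself. Otherwise, balance would make every $h_{ab}$ a nonzero multiple of $\mathbf 1_a-\mathbf 1_b$. These functions lie in $\mathcal F$, so connectivity of the edge graph would give $\mathcal F=\mathbb R^{\mathcal A}$. Then $\mathcal A$ would be a simplex.

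Fix such an edge and such a chord $\{c,c'\}$, with $h(c)=-h(c')>0$. Normalize $z(c)=1$. Take $\delta=\delta_0/K$ and $\mu=D-\delta h(a)$. Here $\delta_0$ is independent of $K$, small enough for (8), and at most $h(c)\ell/(4\beta)$. Then
$$\Delta(c)=D-\delta h(c),\qquad \Delta(c')=D+\delta h(c).$$
All chords are balanced, so (9) and (10) give $x_{t+1}-x_t\le2\beta\delta$ at every time.

Let $\bar e=\delta\min\{\|a-b\|^2/2,\ h(c)/3\}$. If $e_t<\bar e$, Proposition 2(iii) gives $p_t(c)=0$ and $p_t(c')\ge\eta D\ge\ell/K$. At such times,
$$x_{t+1}-x_t\le2\beta\delta-h(c)\ell/K\le-2\beta\delta.$$
By Lemma 3, the times with $e_t\ge\bar e$ have lower density at least $1/2$. The limit inferior of the average gap is therefore at least $\bar e/2$, which is a positive constant divided by $K$. ∎

## D Proofs of the Additional Results

### D.1 Proof of Theorem 2

Fix a state $s_0$ and an edge of $\operatorname{conv}\phi(s_0,\cdot)$ whose endpoints are the actions $a,b$. Put
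$$\alpha=\phi(s_0,a)-\phi(s_0,b),\qquad v=\mathbf 1_{(s_0,a)}-\mathbf 1_{(s_0,b)}.$$
For almost every $\phi$, we have $\alpha\ne0$ and the following two properties, for all choices of $a,b$.

1. The function $v$ is not in the class. Indeed, after centering at each state, the class is a generic $d$-dimensional subspace of a space of dimension $|\mathcal S|(N-1)>d$.
2. The difference of the features of any other two actions at one state is not a multiple of $\alpha$. Nor is a difference of two within-state feature differences taken at distinct states. Since $d\ge2$, each of these finitely many coincidences is a nontrivial polynomial condition.

By property 2, we can choose $w\perp\alpha$ such that $\langle w,\phi(s_0,\cdot)\rangle$ is maximized exactly at $a,b$, every other state has a unique maximizer, and the positive values of
$$z(s,c)=\max_{c'}\langle w,\phi(s,c')-\phi(s,c)\rangle$$
are all distinct.

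Let $\Pi$ now denote the $\nu$-weighted projection onto the shared class. By self-adjointness,
$$\Pi g(s_0,a)-\Pi g(s_0,b)=\sum_{s,c}h(s,c)g(s,c),\qquad h(s,c)=\frac{\nu(s)}{\nu(s_0)}\Pi v(s,c).$$
The function $h$ is nonzero because $\alpha\ne0$. It sums to zero at each state because the class contains the state indicators. If $h$ vanished wherever $z>0$, then $\Pi v$ would be a nonzero multiple of $v$, contrary to property 1.

There is therefore a unique pair $(s^*,c^*)$ maximizing $z$ on the support of $h$. Orient the edge so that $h^*=-h(s^*,c^*)>0$. Scale $w$ so that $z(s^*,c^*)=1+2\zeta$ and $z\le1-2\zeta$ on the rest of that support, with $\zeta>0$.

Use the reward $\langle Dw+\delta\alpha,\phi(s,c)\rangle$, shifted to be nonnegative. Its action gaps are $Dz+O(\delta)$, uniformly in $K$. For small $\delta>0$, action $a$ is uniquely optimal at $s_0$, and the least positive gap there is $\delta\|\alpha\|^2$.

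Let $x_t=\log(\pi_t(a|s_0)/\pi_t(b|s_0))$ and $G=\{t:\operatorname{gap}(\pi_t)<\delta\|\alpha\|^2/2\}$. Then $x_t>0$ on $G$. Take $\delta$ sufficiently small, independently of $K$. For $t\in G$, Proposition 2(iii) gives $p_t(s^*,c^*)\ge\zeta\ell/2$, and $p_t=0$ on the rest of the support of $h$. Hence
$$x_{t+1}-x_t\le\beta\delta\|\alpha\|^2-h^*\zeta\ell/2\le-h^*\zeta\ell/4.$$
At all times the increment is at most $\|h\|_1\beta R_0$. Lemma 3 proves the theorem. ∎

### D.2 Proof of Proposition 3

Put $\theta=u/(8\beta)$. Choose $M\ge4$ with $\eta(M-3)\theta\ge2u$ and $3/M\le\kappa$. Let $\iota=\min\{1/M,\ \beta\theta\exp(-\beta M\theta)\}$, and fix an integer $P\ge1/\iota$. For a large integer $J$, define the actions, their rewards and a vector $y$ as follows.

| Group | Size | Reward | Entry of $y$ |
|---|---|---|---|
| $\{b\}$ | $1$ | $0$ | $\sqrt J$ |
| low | $PJ$ | $\theta$ | $\big((M-2)J-2\sqrt J\big)/(PJ)$ |
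| middle | $PJ$ | $2\theta$ | $\big(\sqrt J-(M-1)J\big)/(PJ)$ |
| top | $J$ | $M\theta$ | $1$ |

The vector $y$ is orthogonal to the constants and to the reward. Let $\mathcal F=y^\perp$. This class corresponds to features of dimension $N-2$ whose only affine dependence, up to scale, is $y$. Since $y$ has at least two entries of each sign, no feature lies in the convex hull of the others. Both assumptions therefore hold.

Suppose the top group has probability at most $\iota$, as it does under the uniform policy. Then $V^\pi\le3\theta\le\kappa V^*$. Outside the top group $|g^{(k)}|\le3\beta\theta$, and on it $0\le g^{(k)}\le\beta M\theta$. Hence
$$-3\beta\theta\le\lambda^{(k)}\le\log\big(\exp(3\beta\theta)+\beta\theta\big)\le4\beta\theta.$$
Outside the top group, $|\log\rho^{(k)}|\le7\beta\theta<u$, so $p=0$. On the top group, $\log\rho^{(k)}\ge2u-4\beta\theta>u$ for every $k\ge1$, so $p=-(K-1)\eta A\le-2u$.

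As $J\to\infty$, it follows that $\langle y,g\rangle=\langle y,p\rangle=-\Theta(J)$, uniformly over these policies. Also $\|y\|^2=\Theta(J)$, and all entries of $y$ other than $y(b)$ are $O(1)$. Since
$$\Pi g=g-\frac{\langle y,g\rangle}{\|y\|^2}\,y,$$
there is $c_1>0$ such that $\Pi g(b)-\Pi g(a)\ge c_1\sqrt J$ for all $a\ne b$ and all large $J$.

Because $N=O(J)$, we can choose $J$ with $N\exp(-c_1\sqrt J)\le\iota$. Induction then gives $1-\pi_t(b)\le N\exp(-c_1\sqrt J\,t)$ for every $t\ge1$, and the top group always has probability at most $\iota$. ∎

### D.3 Proof of Proposition 1

Each positive example is an orbit of a symmetric group, or of a product of symmetric groups, acting by coordinate permutations. Transpositions are reflections.

For the negative examples, note first that the vertex set of any face of a Coxeter orbit is again a Coxeter orbit. Indeed, the reflections along the edges of the face fix a vector exposing that face. They therefore permute its vertices, and they do so transitively.

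The $3\times3$ permutation matrices form a face of the $n\times n$ assignment polytope. These six points have affine dimension four. Their only affine dependence, up to scale, equates the sum of the even permutations with the sum of the odd ones. By connectivity, some edge joins an even permutation $a$ to an odd permutation $b$. Another two-point chord parallel to it would give a dependence on four points, so there is none. If these points formed a Coxeter orbit, $\sigma_{ab}$ would swap $a,b$ and fix the other four. Applying it to the dependence would give a second, nonproportional dependence, which is impossible.

For spanning trees, requiring some graph edges and forbidding others gives the tree polytope of a minor as a face. For $n\ge4$, one minor is a triangle with a doubled edge. Its five spanning trees form a square pyramid, whose vertices have unequal degrees. No affine group acts transitively on them. ∎

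## E Supplementary Related Works

**Policy Optimization with Linear Features.** The closest result we know is that of Mei et al. [11]. For a fixed, possibly nonrealizable bandit reward, they characterize convergence of NPG by whether least squares preserves the optimal action. Our use of that property is indebted to their work. In our setting the reward is realizable, and the algorithm itself creates a policy-dependent misspecification. We classify the feature sets that tolerate it for all rewards. Li, Zhang and Jiang [12] study a different obstruction, caused by incompatibility between a shared policy class and state-wise improvement directions. A. Huang et al. [8] prove global guarantees for a KL-regularized clipped method and for squared-loss methods with linear policies. Neither of those methods regresses a clipped target.

**Regression under a Nonlinear Link.** Li and Duan [13] showed that regression recovers the direction of a single-index model despite a misspecified link, provided certain conditional expectations of the design are linear. Eaton [14] characterized spherical distributions through such conditional expectations. Lemma 1 is a finite counterpart in which only the maximizer must be recovered. Its chord condition also parallels the classical Bertrand–Brunn characterization of ellipsoids by the midpoints of parallel chords.

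**Reflection Arguments.** Pairing each point with its mirror image is a standard technique. It is used for the Chow parameters of threshold functions [15] and in majorization under reflection groups [16]. Lemma 2 is a quantitative form of that argument.
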